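# A Short Proof of Strong Consistency for Blind Channel Identification by Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Chen proved that a normalized stochastic approximation algorithm identifies a single-input multichannel system a.s., up to scale. The subchannels are coprime and of known order, and the input is mixing and a.s. bounded, with a nondegenerate limit law. The noise components are bounded and independent, with a common positive variance and zero first and third moments. The stepsizes are square summable and vary slowly. We give a short, self-contained proof of this theorem, based on two moment identities and one scalar inequality. Two moment conditions of the original statement turn out to be unnecessary.

**Key words:** Blind identification, stochastic approximation, cross relation, martingale, strong consistency.

## 1. Introduction

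Blind channel identification asks for the coefficients of several channels driven by one unobserved input. Xu, Liu, Tong and Kailath [11] recovered them from a block of data by means of the cross relations between the outputs. Recursive algorithms were given by Huang and Benesty [7], who studied convergence in the mean, and by Chen, Cao and Zhu [4], whose algorithm converges a.s. but needs the noise variance. Fang and Chen [5, Theorem 2] obtained a.s. convergence for a dependent input, without knowledge of the variance. The purpose of this paper is to prove their theorem more simply.

The argument of [5], the only one known to us, has three parts. A convergence theorem for principal component analysis [3, 12] shows that the estimate approaches the eigenvectors of a limit matrix. A theorem of Brandière and Duflo [2] then excludes the wrong eigenvectors. That theorem requires a lower bound on a conditional variance, which is obtained in a long appendix from the terms quadratic in the noise. The other general results on avoidance of unstable points [8, 9, 10] also assume such a lower bound, so substituting one of them leaves this difficulty in place.

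Our proof needs none of these three parts. Its main observation concerns the terms *linear* in the noise. Pass the input through the estimated channel and take the inner product with the noise. By antisymmetry of the cross relations, the covariance of this quantity with the update in the true direction is, to first order, a multiple of the squared noise-free residual. A short martingale argument then makes the residual vanish on average, for every bounded input. Mixing is used only at the end, to identify the limit.

Several ingredients are borrowed. As in [5], we follow the projection of the estimate on the true channel and reduce its noise to martingale differences, here by Gordin's device [6]. Lemma 1 is the identifiability argument of [11]. Measuring a martingale tail against the remaining sum of squared stepsizes, and applying Lévy's zero-one law, are familiar from the work on unstable points [2, 8, 9]. The principle that only the sign of the drift matters is found in [9, 10]. Inequality (13) is a discrete form of Tanaka's formula, and testing by a covariance is the idea behind the Cramér–Rao bound.

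Section 2 recalls the algorithm. Section 3 contains the conditions and three lemmas, Section 4 the convergence theorems, and Section 5 some closing comments.

## 2. The Recursive Identification Algorithm

Let $p\ge2$. A vector $v\in\mathbb R^{p(L+1)}$ is regarded as a channel with taps $v_0,\dots,v_L\in\mathbb R^p$, and $\tau$ denotes transposition. For the scalar input $s_k$, the true channel $h^0$ and the noise $\xi_k\in\mathbb R^p$, the observation is

$$y_k=x_k(h^0)+\xi_k,\qquad\text{where}\quad x_k(v)=\sum_{l=0}^Lv_ls_{k-l}.\tag{1}$$

To fix notation we put $s_k=0$ and $\xi_k=0$ for $k\le0$. Only large $k$ matter for the theorems.

For $x,u\in\mathbb R^p$ let $x\wedge u=(x^{(j)}u^{(i)}-x^{(i)}u^{(j)})_{i<j}$. The matrices of [5] are given by

$$\Phi_kv=\sum_{i=0}^Lx_{k-i}(h^0)\wedge v_i,\qquad \Xi_kv=\sum_{i=0}^L\xi_{k-i}\wedge v_i,\qquad \Psi_k=\Phi_k+\Xi_k.\tag{2}$$

Thus $\Psi_k$ depends on the observations alone. From any given $h_0$, the estimates are computed by

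$$\tilde h_{k+1}=h_k-a_k\Psi_{k+1}^\tau\Psi_{k+1}h_k,\qquad h_{k+1}=\tilde h_{k+1}/\|\tilde h_{k+1}\|.\tag{3}$$

If $\tilde h_{k+1}=0$, let $h_{k+1}$ be a fixed unit vector. Under the conditions below this occurs only finitely often.

Dividing $h^0$ by $\|h^0\|$ and multiplying the input by $\|h^0\|$ changes neither the observations nor the validity of those conditions. **In all lemmas and proofs we therefore take $\|h^0\|=1$.**

The cross relation takes the form

$$\sum_{i=0}^Lx_{k-i}(u)\wedge v_i=\sum_{i,l=0}^Ls_{k-i-l}\,u_l\wedge v_i=-\sum_{i=0}^Lx_{k-i}(v)\wedge u_i.\tag{4}$$

This expression vanishes for $u=v$, so $\Phi_kh^0=0$. With $\mathbf s_k=(s_{k-2L},\dots,s_k)^\tau$, it also gives

$$\Phi_kv=H(v)\mathbf s_k,\tag{5}$$

where $H(v)$ has the columns $\sum_{i+l=m}h^0_l\wedge v_i$, $m=2L,\dots,0$.

## 3. Auxiliary Lemmas

The conditions are numbered as in [5].

**A1)** The input is $\phi$-mixing: there is a function $\phi(m)\to0$ such that $|P(U|V)-P(U)|\le\phi(m)$ for all large $m$, all $n$, all $U\in\sigma\{s_k,k\ge n+m\}$ and all $V\in\sigma\{s_k,k\le n\}$ with $P(V)>0$.

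**A2)** The law of $\mathbf s_k$ tends to a law $F_0$ in total variation, i.e. $\delta_k=\sup_S|P(\mathbf s_k\in S)-F_0(S)|\to0$, where $S$ ranges over the Borel sets.

**A3)** The matrix $Q=\int ww^\tau\,dF_0(w)$ is nonsingular.

**A4)** The input is independent of the noise, and $\sup_k|s_k|<\infty$ a.s.

**A5)** The components $\xi_k^{(i)}$, $k\ge1$, $1\le i\le p$, are independent and bounded by one constant. Their first, second and third moments are $0$, $c>0$ and $0$.

**A6)** The polynomials $h^{(i)}(z)=\sum_{l=0}^L(h^0_l)^{(i)}z^l$, $1\le i\le p$, have no zero common to all of them, and $L$ is the true order, i.e. $h^0_L\ne0$.

**A7)** $a_k>0$, $\sum_k a_k=\infty$, $\sum_k a_k^2<\infty$ and $a_{k+1}/a_k=1+O(a_k)$.

Fang and Chen also assume that $E\sup_k|s_k|^{2+\gamma}<\infty$ for some $\gamma>0$, and that each $(\xi_k^{(i)})^2$ has positive variance. We use neither. The requirement $h^0_L\neq0$ is tacit in [5], where the uniqueness assertion of Lemma 2 depends on it. The theorem is false without it, as the Remark in Section 4 shows.

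Define the bounded continuous functions

$$g(v,w)=\min\{1,\|H(v)w\|^2\},\qquad G(v)=\int g(v,w)\,dF_0(w).$$

**LEMMA 1.** *Under A3) and A6), if $\|v\|=1$ and $G(v)=0$, then $v=\pm h^0$.*

*Proof.* We have $H(v)w=0$ for $F_0$-almost all $w$. Hence $H(v)Q=0$, and so $H(v)=0$. For the polynomials $v^{(i)}(z)=\sum_lv_l^{(i)}z^l$ this says that $h^{(j)}v^{(i)}=h^{(i)}v^{(j)}$ for all $i,j$. By A6) there are polynomials $b_j$ with $\sum_jb_jh^{(j)}=1$. Then $v^{(i)}=bh^{(i)}$ for all $i$, where $b=\sum_jb_jv^{(j)}$. Some $h^{(i)}$ has degree $L$, while $\deg v^{(i)}\le L$, so $b$ is constant. □

**From here to the end of the proof of Theorem 1, the input is a fixed bounded deterministic sequence.** We write $E_k$ for expectation given $\mathcal F_k=\sigma\{\xi_1,\dots,\xi_k\}$. Every $O(\cdot)$ holds with a nonrandom constant from a nonrandom index on. Both may depend on the input.

Put $r_n=(\sum_{k\ge n}a_k^2)^{1/2}$, so that $r_n\to0$. By A7) and the equality $a_k=\sum_{j\ge k}(a_j-a_{j+1})$,

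$$a_{k+i}=a_k+O(a_k^2)\ \text{ for fixed } i,\qquad \sup_{k\ge n}a_k=O(r_n^2).\tag{6}$$

The matrices $\Psi_k$ are bounded, so $\|\tilde h_{k+1}\|^{-1}=1+a_k\|\Psi_{k+1}h_k\|^2+O(a_k^2)$. It follows that $h_{k+i}=h_k+O(a_k)$ for fixed $i$, and that $\theta_k=h^{0\tau}h_k$ satisfies

$$\theta_{k+1}=\theta_k+a_kf_{k+1}(h_k)+O(a_k^2),\qquad f_k(v)=(h^{0\tau}v)\|\Psi_kv\|^2-(\Psi_kh^0)^\tau\Psi_kv.\tag{7}$$

We shall test $f_k(v)$ against the variables

$$\ell_j(v)=\xi_j^\tau x_j(v).$$

Both $f_k$ and $\ell_k$ are bounded and Lipschitz on the unit sphere, uniformly in $k$ and in the noise.

**LEMMA 2.** *Under A5), for $k>L$ and every nonrandom unit vector $v$,*

$$Ef_k(v)=(h^{0\tau}v)\|\Phi_kv\|^2,\tag{8}$$

$$E\Big\{f_k(v)\sum_{j=k-L}^k\ell_j(v)\Big\}=c\,\|\Phi_kv\|^2.\tag{9}$$

*Proof.* Lagrange's identity $(\xi\wedge u)^\tau(\xi\wedge u')=\|\xi\|^2u^\tau u'-(\xi^\tau u)(\xi^\tau u')$ and A5) give $E\Psi_k^\tau\Psi_k=\Phi_k^\tau\Phi_k+(p-1)cI$. The multiple of $I$ cancels in $Ef_k(v)$, and $\Phi_kh^0=0$. This proves (8).

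Let $\ell$ be the sum in (9). It is linear in the noise, while $f_k(v)$ has degree at most two. By A5), a product of one or three noise components has mean zero. Thus only the linear part of $f_k(v)$ contributes to (9), and this part is

$$\big(2(h^{0\tau}v)\,\Xi_kv-\Xi_kh^0\big)^\tau\Phi_kv.$$

Since $E\{\ell\,\xi_{k-i}\}=c\,x_{k-i}(v)$ for $0\le i\le L$, we have $E\{\ell\,\Xi_ku\}=c\sum_ix_{k-i}(v)\wedge u_i$. By (4), this is $0$ for $u=v$ and $-c\,\Phi_kv$ for $u=h^0$. This proves (9). □

To remove the dependence between consecutive steps, we predict $\theta$ by $L$ steps. Set

$$\hat\theta_k=E_k\theta_{k+L},\qquad d_{k+1}=\hat\theta_{k+1}-E_k\hat\theta_{k+1},\qquad \eta_{k+1}=\ell_{k+1}(h_k),\qquad q_k=\|\Phi_{k+L+1}h_k\|^2.$$

Then $d_k$ and $\eta_k$ are bounded martingale differences. The squared residuals $q_k$ are bounded as well.

**LEMMA 3.** *Under A5) and A7), we have $\hat\theta_k=\theta_k+O(a_k)$, $d_{k+1}=O(a_k)$, and*

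$$\hat\theta_{k+1}=(1+a_kq_k)\hat\theta_k+d_{k+1}+O(a_k^2),\tag{10}$$

$$\sum_{j\ge n}a_jE_n\{d_{j+1}\eta_{j+1}\}=c\sum_{k\ge n}a_k^2E_nq_k+O(r_n^4).\tag{11}$$

*Proof.* The first two estimates follow from $\theta_{k+i}=\theta_k+O(a_k)$. By (6) and (7),

$$\Delta_k:=\theta_{k+L+1}-\theta_{k+L}=a_kf_{k+L+1}(h_k)+O(a_k^2).\tag{12}$$

The functions $f_{k+L+1}$ and $\ell_{k+1},\dots,\ell_{k+L+1}$ involve only $\xi_{k+1},\dots,\xi_{k+L+1}$. So Lemma 2 applies to them conditionally on $\mathcal F_k$, with $v=h_k$. From (8) we get

$$E_k\hat\theta_{k+1}-\hat\theta_k=E_k\Delta_k=a_kq_k\theta_k+O(a_k^2),$$

which yields (10). For $k\le j\le k+L$ we have $a_j\eta_{j+1}=a_k\ell_{j+1}(h_k)+O(a_k^2)$, so from (9) we get

$$\sum_{j=k}^{k+L}a_jE_k\{\Delta_k\eta_{j+1}\}=c\,a_k^2q_k+O(a_k^3).$$

On the other hand, $\eta_{j+1}$ is $\mathcal F_{j+1}$-measurable and $E_j\eta_{j+1}=0$, so

$$E_j\{d_{j+1}\eta_{j+1}\}=E_j\{(\theta_{j+L+1}-\theta_j)\eta_{j+1}\}=\sum_{k=j-L}^jE_j\{\Delta_k\eta_{j+1}\}.$$

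Multiply this by $a_j$, apply $E_n$, sum over $j\ge n$, and group the absolutely convergent double sum according to $k$. Each $k\ge n$ contributes $c\,a_k^2E_nq_k+O(a_k^3)$. At most $L^2$ terms have $k<n$, and each is $O(a_n^2)$. By (6) the total error is $O(r_n^4)$. □

## 4. Main Results

We use two textbook facts.

(a) If $u_k$ are martingale differences with $|u_{k+1}|\le Ka_k$ for $k\ge n$, then $\sum_{k\ge n}u_{k+1}$ converges a.s. and in $L^2$. By Azuma's inequality [1], $P\{|\sum_{k\ge n}u_{k+1}|>tr_n\}\le2e^{-t^2/(2K^2)}$ for $t>0$.

(b) (Lévy) If $\Gamma\in\sigma(\bigcup_n\mathcal F_n)$, then $P(\Gamma|\mathcal F_n)\to I_\Gamma$ a.s. and in $L^2$.

The first theorem requires neither excitation nor identifiability.

**THEOREM 1.** *Let the input be bounded and deterministic, and let A5) and A7) hold. Then $|\theta_k|$ converges a.s., and the weighted averages*

$$\bar q_n=r_n^{-2}\sum_{k\ge n}a_k^2q_k$$

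*satisfy $E\bar q_n\to0$.*

*Proof.* Let $\sigma_k=1$ if $\hat\theta_k\ge0$, and $\sigma_k=-1$ otherwise. Multiplying (10) by $\sigma_k$ gives, for a constant $K$ and all large $k$,

$$|\hat\theta_{k+1}|\ge|\hat\theta_k|+a_kq_k|\hat\theta_k|+\sigma_kd_{k+1}-Ka_k^2.\tag{13}$$

By (a), $\sum_k(\sigma_kd_{k+1}-Ka_k^2)$ converges a.s. Subtracting its partial sums from $|\hat\theta_k|$ leaves a bounded sequence whose increments are eventually at least $a_kq_k|\hat\theta_k|\ge0$. Therefore, a.s., $\sum_ka_kq_k|\hat\theta_k|<\infty$ and $|\hat\theta_k|$ converges. By Lemma 3, $|\theta_k|$ has the same limit.

Let $\Gamma=\{\hat\theta_k\to0\}$. Outside $\Gamma$ we have $\sum_ka_kq_k<\infty$ a.s., so (6) gives $\bar q_n=O(\sum_{k\ge n}a_kq_k)\to0$. As $\bar q_n$ is bounded, it remains to show that $E\{I_\Gamma\bar q_n\}\to0$. By (b), we may replace $I_\Gamma$ here by $\pi_n=P(\Gamma|\mathcal F_n)$.

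Consider the normalized tails

$$Z_n=\frac1{r_n}\sum_{k\ge n}\sigma_kd_{k+1},\qquad W_n=\frac1{r_n}\sum_{k\ge n}\sigma_ka_k\eta_{k+1}.$$

By (a), their moments of each order are bounded in $n$. Summing (13) over $k\ge n$ shows that $Z_n\le Kr_n$ on $\Gamma$. Since $E\{\pi_nZ_n\}=0$, this one-sided bound controls $|Z_n|$:

$$E\{\pi_n|Z_n|\}=2E\{\pi_nZ_n^+\}\le2Kr_n+2\|\pi_n-I_\Gamma\|_{L^2}\|Z_n\|_{L^2}\to0.$$

Martingale differences at distinct times are orthogonal and $\sigma_k^2=1$, so (11) reads $E_n\{Z_nW_n\}=cE_n\bar q_n+O(r_n^2)$. By the Cauchy–Schwarz inequality,

$$cE\{\pi_n\bar q_n\}=E\{\pi_nZ_nW_n\}+O(r_n^2)\le\big(E\{\pi_n|Z_n|\}\,E\{|Z_n|W_n^2\}\big)^{1/2}+O(r_n^2)\to0.\qquad\square$$

We now let the input be random again and deduce the theorem of Fang and Chen.

**THEOREM 2.** *Under A1)–A7), for any given $h_0$, the estimate $h_k$ defined by (3) converges a.s., and its limit is $h^0/\|h^0\|$ or $-h^0/\|h^0\|$.*

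*Proof.* By A4) and Fubini's theorem, Theorem 1 applies conditionally on the input. Hence $|\theta_k|$ converges a.s., and by bounded convergence $r_n^{-2}\sum_{k\ge n}a_k^2E\min\{1,q_k\}\to0$. In view of (5), this implies

$$\liminf_{k\to\infty}Eg(h_k,\mathbf s_{k+L+1})=0.\tag{14}$$

Fix a large $m$ and write $j=k+1-L-m$. Almost surely the input is bounded and $h_k-h_j\to0$. By bounded convergence, (14) remains true with $h_j$ in place of $h_k$.

Now $h_j$ is a function of the noise and of $s_1,\dots,s_j$, whereas $\mathbf s_{k+L+1}$ involves only $s_i$ with $i\ge j+m$. By A1), A2) and A4), the conditional law of $\mathbf s_{k+L+1}$, given the noise and $s_1,\dots,s_j$, is a.s. within $\phi(m)+\delta_{k+L+1}$ of $F_0$ in total variation. Since $0\le g\le1$,

$$EG(h_j)\le Eg(h_j,\mathbf s_{k+L+1})+\phi(m)+\delta_{k+L+1}.$$

Thus $\liminf_jEG(h_j)\le\phi(m)$. Letting $m\to\infty$ and applying Fatou's lemma, we find that $\liminf_jG(h_j)=0$ a.s.

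By compactness and Lemma 1, one of $\pm h^0$ is then a limit point of $h_k$, so the limit of $|\theta_k|$ is $1$. Since $\theta_{k+1}-\theta_k\to0$, the sign of $\theta_k$ is eventually constant. With that sign, $\|h_k\mp h^0\|^2=2\mp2\theta_k\to0$. □

**REMARK.** The requirement $h^0_L\ne0$ cannot be omitted. If $h^0_L=0$, the delayed channel $v$ with polynomials $zh^{(i)}(z)$ satisfies $H(v)=0$. So there is a unit vector $u\perp h^0$ with $\Phi_ku=0$ for all $k$. Take independent symmetric signs as input, $h_0=u$ and $a_k=1/(k+N)$.

The derivation of (8), (10) and (13) used only that $h^0$ is a unit vector annihilated by every $\Phi_k$. It therefore applies to $u^\tau h_k$ in place of $\theta_k$. For large $N$ it is valid from $k=0$ on, with constants independent of $N$. Taking expectations in (13) gives $\inf_kE|u^\tau h_k|\ge1-O(1/N)$. This rules out a.s. convergence to $\pm h^0$.

## 5. Concluding Remarks

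The proof rests on the two identities of Lemma 2. By (8), the drift never pulls $\theta_k$ towards zero. By (9), the noise keeps moving $\theta_k$ as long as a residual remains. Theorem 1 combines these facts without examining any eigenvector.

No fourth moment of the noise is computed, so Theorem 2 also covers binary noise $\xi_k^{(i)}=\pm\sqrt c$, which the conditions of [5] exclude. The boundedness of the noise and the vanishing of its third moments are still used, and the argument gives no rate of convergence.
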